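\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\hh}{\mathsf h}
\newcommand{\JJ}{\mathsf J}
\newcommand{\BB}{\mathscr B}
\newcommand{\CC}{\mathscr C}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Sharp Dependence on the Regularization Parameter in an HDG Method for Distributed Control of Convection Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the regularization parameter $\gamma$ affects the equal-order hybridizable discontinuous Galerkin (HDG) method for unconstrained distributed control of a convection diffusion equation with a fixed divergence-free velocity. For degree $k\ge1$, the state, the adjoint state scaled by $\gamma^{-1/2}$, and their fluxes together form a quasi-best approximation in $L^2$, up to an oscillation term, with a constant independent of $\gamma$. This holds on Lipschitz polyhedra and shape-regular simplicial meshes, with no additional regularity and no relation between $\gamma$ and the mesh size. On convex domains, local postprocessing gains a full order uniformly in $\gamma$ when $k\ge2$. We also find the dependence on $\gamma$ in three cases where uniformity fails: the fluxes for $k=0$, the postprocessing for $k=1$ on convex domains, and the unweighted control error for $k\ge1$ and $\gamma\le1$ on convex domains with quasi-uniform meshes. Examples in two dimensions give matching lower bounds.
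\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain with boundary $\Gamma$. Given $f,y_d\in L^2(\Omega)$, $g\in H^{1/2}(\Gamma)$ and $\gamma>0$, we seek the control $u\in L^2(\Omega)$ that minimizes
\begin{equation}\label{cost}
J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2,
\end{equation}
where the state $y$ solves \eqref{opt_a} below. The velocity $\bm\beta\in[W^{1,\infty}(\Omega)]^d$ is divergence free. The minimizer is characterized by the optimality system
\begin{subequations}\label{opt}
\begin{align}
-\Delta y+\bm\beta\cdot\nabla y&=f+u\quad\text{in }\Omega,& y&=g\quad\text{on }\Gamma,\label{opt_a}\\
-\Delta z-\bm\beta\cdot\nabla z&=y_d-y\quad\text{in }\Omega,& z&=0\quad\text{on }\Gamma,\\
z&=\gamma u\quad\text{in }\Omega.&&
\end{align}
\end{subequations}
The fluxes are $\bm q=-\nabla y$ and $\bm p=-\nabla z$.

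Zhu and Celiker \cite{ZC} applied the HDG framework of \cite{CGL} to this problem without convection. Hu, Shen, Singler, Zhang and Zheng \cite{HSSZZ} treated \eqref{opt} using polynomials of degree $k$ for every unknown. Their main theorem gives order $k+1$ in $L^2$ for $y,z,u,\bm q,\bm p$. It assumes that $\gamma$ is fixed, $\Omega$ is convex, the solution is smooth, and the two stabilization functions satisfy structural conditions. The journal version \cite{CHSSZZ} adds a postprocessing of order $k+2$. A variant with scalar unknowns of degree $k+1$ is studied in \cite{HSSZZ2}, and Henr\'iquez and Solano \cite{HS} obtain order $k+1$ for an unfitted version on curved domains. For a single elliptic equation, HDG methods have been analyzed without elliptic regularity in \cite{Lee} and under minimal regularity in \cite{JWY}.

In applications $\gamma$ is often very small. If one tracks it through the proof in \cite{HSSZZ}, the bounds for $y$, $\bm q$ and $u$ acquire the factors $\gamma^{-1/2}$, $\gamma^{-3/4}$ and $\gamma^{-1}$. The work closest to ours is that of Liu and Zhang \cite{LZ}. They analyze the same discretization, with a reaction term in the state equation, and keep $\gamma$ explicit. For smooth solutions on convex domains and quasi-uniform meshes, their Lemma 3.6 gives scaled flux errors of size $h^{k+1/2}+\gamma^{-1/4}h^{k+1}$. For conforming methods, Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW} prove quasi-best approximation of $(y,\gamma^{-1/2}z)$ in $H^1$. Their constant is $O(\gamma^{-1/2})$ in general, and it is bounded for the Poisson problem on a convex domain when $h=O(\gamma^{1/2})$. For coercive problems they also give a uniform estimate in an energy norm that contains $\gamma^{-1/4}$ times the $L^2$ norm. In the norm of the cost \eqref{cost}, uniform bounds for adjoint consistent methods follow from the classical argument of Hinze \cite{Hinze}, but that norm does not control the fluxes.

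We show that, for $k\ge1$, the unmodified method of \cite{HSSZZ} is quasi-optimal up to oscillation for the scalar variables and the fluxes together, uniformly in $\gamma$. Convexity, smoothness and the structural conditions on the stabilization are not needed. If $y,u\in H^{k+2}(\Omega)$, the result gives
\[
\|y-y_h\|+\|\bm q-\bm q_h\|+\gamma^{-1/2}\big(\|z-z_h\|+\|\bm p-\bm p_h\|\big)
\le Ch^{k+1}\big(\|y\|_{k+2}+\gamma^{1/2}\|u\|_{k+2}\big).
\]
If also $\Omega$ is convex and $k\ge2$, the postprocessed solution satisfies
\[
\|y-y_h^\star\|+\gamma^{1/2}\|u-u_h^\star\|\le Ch^{k+2}\big(\|y\|_{k+2}+\gamma^{1/2}\|u\|_{k+2}\big).
\]
For $k\ge1$, $\gamma\le1$, convex $\Omega$ and quasi-uniform meshes, the unweighted control error satisfies
\[
\|u-u_h\|\le C\Big(h^{k+1}\|u\|_{k+2}+\frac{h^{k+2}}{\gamma+h^2}\|y\|_{k+2}\Big).
\]
Here $C$ is independent of $h$ and $\gamma$. The factor $(\gamma+h^2)^{-1}$ is sharp, and so are the restrictions on $k$ in the first two estimates. Over quasi-uniform meshes, the best order that is uniform in $\gamma$ is exactly $1/2$ for the fluxes when $k=0$, and exactly $5/2$ for the postprocessed solution when $k=1$. The constants depend on $\bm\beta$, so we make no claim about the convection dominated limit.

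The difficulty comes from the scalar modes of top degree, which are controlled only by the stabilization. If the error is split with the $L^2$ projection, as in \cite{LZ}, the consistency error on these modes costs half an order. The HDG projections of \cite{CGS,CC} remove that error, but they leave a coupling term of size $\gamma^{-1/2}$. We keep their idea of adjusting the top modes, and determine the adjustment from a local problem that \emph{includes} the coupling between state and adjoint state. The same local corrector produces the lower bounds.

Section \ref{sec:HDG} recalls the method. The upper bounds are proved in Section \ref{sec:analysis} and the lower bounds in Section \ref{sec:examples}.

\section{HDG scheme for the optimal control problem}
\label{sec:HDG}

Let $\mathcal T_h$ be a conforming, shape-regular simplicial mesh of $\Omega$. Write $h_K$ for the diameter of $K$, and set $h=\max_Kh_K$ and $h_{\min}=\min_Kh_K$. We assume $h\le1$. The function $\hh$ equals $h_K$ on $K$ and on $\partial K$. We use the products
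\[
(v,w)=\sum_{K\in\mathcal T_h}\int_Kvw,\qquad \langle v,w\rangle=\sum_{K\in\mathcal T_h}\int_{\partial K}vw,
\]
with norms $\|\cdot\|$ and $\|\cdot\|_\partial$. A subscript $K$ or $\partial K$ restricts them to one element. The norm and seminorm of $H^m(\Omega)$ are $\|\cdot\|_m$ and $|\cdot|_m$. Derivatives of discontinuous functions are taken elementwise.

Let $W_h$ be the space of discontinuous piecewise polynomials of degree at most $k\ge0$, and let $\bm V_h=[W_h]^d$. Let $M_h(o)$ be the space of single-valued functions on the faces that have degree at most $k$ on each interior face and vanish on $\Gamma$. We write $P_j$ for the $L^2$ projection onto piecewise polynomials of degree at most $j$, with $P_{-1}=0$, and $P_M$ for the $L^2$ projection onto $\mathcal P^k(e)$ on each face $e$.

\subsection{The HDG Formulation}

The unknowns in the method of \cite{HSSZZ} are $\bm q_h,\bm p_h\in\bm V_h$, $y_h,z_h,u_h\in W_h$, and single-valued traces $\wh y_h,\wh z_h$. The traces have degree at most $k$ on interior faces, and $\wh y_h=g$, $\wh z_h=0$ on $\Gamma$. The equations are
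\begin{subequations}\label{hdg}
\begin{align}
(\bm q_h,\bm r)-(y_h,\nabla\cdot\bm r)+\langle\wh y_h,\bm r\cdot\bm n\rangle&=0,\label{hdg_a}\\
-(\bm q_h+\bm\beta y_h,\nabla w)+\langle\bm q_h\cdot\bm n+\bm\beta\cdot\bm n\,\wh y_h+\tau_1(y_h-\wh y_h),w-\mu\rangle&=(f+u_h,w),\\
(\bm p_h,\bm r)-(z_h,\nabla\cdot\bm r)+\langle\wh z_h,\bm r\cdot\bm n\rangle&=0,\label{hdg_c}\\
-(\bm p_h-\bm\beta z_h,\nabla w)+\langle\bm p_h\cdot\bm n-\bm\beta\cdot\bm n\,\wh z_h+\tau_2(z_h-\wh z_h),w-\mu\rangle&=(y_d-y_h,w),\\
z_h&=\gamma u_h,
\end{align}
\end{subequations}
for all $(\bm r,w,\mu)\in\bm V_h\times W_h\times M_h(o)$. The stabilization functions $\tau_1,\tau_2$ are defined on the element boundaries.

\subsection{Local postprocessing}

Following Stenberg \cite{Stenberg}, define $y_h^\star|_K\in\mathcal P^{k+1}(K)$ by
\begin{equation}\label{post}
(\nabla y_h^\star,\nabla w)_K=-(\bm q_h,\nabla w)_K\quad\forall w\in\mathcal P^{k+1}(K),\qquad (y_h^\star,1)_K=(y_h,1)_K.
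\end{equation}
Define $z_h^\star$ in the same way from $\bm p_h$ and $z_h$, and put $u_h^\star=\gamma^{-1}z_h^\star$.

\subsection{Scaled equations}

As in \cite{BLS,GKVW,LZ}, we rescale the adjoint state and treat the two equations as one system. Set
\[
\lambda=\gamma^{-1/2},\qquad Y=(y,\lambda z),\qquad Q=(\bm q,\lambda\bm p),\qquad F=(f,\lambda y_d),
\]
and form $Y_h,\wh Y_h,Q_h,Y_h^\star$ likewise. Derivatives and projections act on pairs componentwise, and products are summed over the components. For $V=(V_1,V_2)$ let
\[
\JJ V=(-V_2,V_1),\qquad \sigma V=(V_1,-V_2),\qquad \tau V=(\tau_1V_1,\tau_2V_2),\qquad bV=(\bm\beta\cdot\bm n)\sigma V.
\]
Then \eqref{opt} gives $LY=F$, where $L$ and its formal adjoint are
\[
L=-\Delta+\sigma\bm\beta\cdot\nabla+\lambda\JJ,\qquad L^*=-\Delta-\sigma\bm\beta\cdot\nabla-\lambda\JJ.
\]

An underlined symbol $\ul V=(V,\wh V)$ consists of a pair $V$ on the elements and a pair $\wh V$ on the faces. We put $X_h=[W_h]^2\times[M_h(o)]^2$, and write $W^\circ=(W,0)\in X_h$ for $W\in[W_h]^2$. The discrete gradient $G\ul V\in[\bm V_h]^2$ is defined by
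\begin{equation}\label{defG}
(G\ul V,R)=-(V,\nabla\cdot R)+\langle\wh V,R\cdot\bm n\rangle=(\nabla V,R)-\langle V-\wh V,R\cdot\bm n\rangle
\end{equation}
for all $R\in[\bm V_h]^2$. Equations \eqref{hdg_a} and \eqref{hdg_c} say that $Q_h=-G\ul Y_h$. With the forms
\begin{align*}
\CC(\ul U,\ul V)&=-(U,\sigma\bm\beta\cdot\nabla V)+\langle b\wh U+\tau(U-\wh U),V-\wh V\rangle,\\
\BB(\ul U,\ul V)&=(G\ul U,G\ul V)+\CC(\ul U,\ul V)+\lambda(\JJ U,V),
\end{align*}
the remaining equations in \eqref{hdg} become
\begin{equation}\label{primal}
\BB(\ul Y_h,\ul V)=(F,V)\qquad\forall\,\ul V\in X_h.
\end{equation}

\section{Error Analysis}
\label{sec:analysis}

\subsection{Main results}

We impose one condition on the stabilization.
\begin{description}
\item[\textbf{(A)}] There are constants $\tau_*,\tau^*>0$ such that, on every element boundary,
\[
\tau_1-\tfrac12\bm\beta\cdot\bm n\ge\tau_*,\qquad \tau_2+\tfrac12\bm\beta\cdot\bm n\ge\tau_*,\qquad |\tau_1|,|\tau_2|\le\tau^*.
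\]
\end{description}
In \cite{HSSZZ} it is also required that $\tau_1$ be piecewise constant and that $\tau_1=\tau_2+\bm\beta\cdot\bm n$. We use neither condition. The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $\Omega$, $k$, $\|\bm\beta\|_{W^{1,\infty}}$, $\tau_*$, $\tau^*$ and the shape regularity, and on $h/h_{\min}$ where quasi-uniformity is assumed. They never depend on $\gamma$, $h$ or the data.

For $v\in H^1(\Omega)$ with $\Delta v\in L^2(\Omega)$, set
\[
\eta(v)=\|(I-P_k)v\|+\|(I-P_k)\nabla v\|+\|\hh(I-P_k)\Delta v\|.
\]
The first two terms are the best approximation errors in $W_h$ and $\bm V_h$, and the third is an oscillation term. The quantity
\[
\eta_\gamma=\eta(y)+\gamma^{-1/2}\eta(z)=\eta(y)+\gamma^{1/2}\eta(u)
\]
is finite for every solution of \eqref{opt}. Polynomial approximation gives
\begin{equation}\label{rate}
\eta(v)\lesssim h^{m+1}\big(|v|_{m+1}+|\nabla v|_{m+1}\big)\qquad\text{for }v\in H^{m+2}(\Omega),\quad 0\le m\le k.
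\end{equation}

\begin{theorem}\label{thm:main}
Assume \textbf{(A)}. For every $k\ge0$ and $\gamma>0$, the system \eqref{hdg} has a unique solution, and
\begin{equation}\label{main_scalar}
\|y-y_h\|+\gamma^{-1/2}\|z-z_h\|+\gamma^{1/2}\|u-u_h\|\lesssim\eta_\gamma.
\end{equation}
The fluxes satisfy
\begin{equation}\label{main_flux}
\|\bm q-\bm q_h\|+\gamma^{-1/2}\|\bm p-\bm p_h\|\lesssim
\begin{cases}
\eta_\gamma,&k\ge1,\\
\big(1+(\gamma^{1/2}+h_{\min})^{-1/2}\big)\eta_\gamma,&k=0.
\end{cases}
\end{equation}
\end{theorem}

Fixing $\gamma$ and taking $m=k$ in \eqref{rate}, one recovers all five estimates of \cite[Theorem 1]{HSSZZ}.

\begin{theorem}\label{thm:super}
Assume \textbf{(A)}, let $\Omega$ be convex, and let $k\ge1$. For every $\gamma>0$,
\begin{equation}\label{main_post}
\|y-y_h^\star\|+\gamma^{1/2}\|u-u_h^\star\|\lesssim\kappa\,\eta_\gamma,\qquad
\kappa=\begin{cases}
h,&k\ge2,\\[2pt]
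h+\dfrac{\gamma^{1/4}h}{\gamma^{1/2}+h},&k=1.
\end{cases}
\end{equation}
If in addition $\gamma\le1$ and the mesh is quasi-uniform, then
\begin{equation}\label{main_control}
\|u-u_h\|\lesssim\eta(u)+\frac{h}{\gamma+h^2}\,\eta(y).
\end{equation}
\end{theorem}

For $k=1$ we have $\kappa\le\frac32h^{1/2}$ for all $\gamma$. The exact solution depends on $\gamma$ and may develop layers, which then enter through $\eta_\gamma$. For a target compatible with the boundary data, there is also a bound in terms of the data alone.

\begin{corollary}\label{cor:data}
Let $\Omega$ be convex and let $y_d\in H^2(\Omega)$ with $y_d=g$ on $\Gamma$. Then $\eta_\gamma\lesssim h(\|f\|+\|y_d\|_2)$ for all $\gamma>0$.
\end{corollary}

\subsection{Preliminary material}

We work with
\begin{gather*}
\|\ul V\|_{0,h}=\|V\|+\|\hh^{1/2}V\|_\partial+\|\hh^{1/2}\wh V\|_\partial,\qquad
|\ul V|_{1,h}=\|\nabla V\|+\|\hh^{-1/2}(V-\wh V)\|_\partial,\\
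\tn{\ul V}^2=\|G\ul V\|^2+\|V-\wh V\|_\partial^2.
\end{gather*}
Inverse inequalities give
\begin{equation}\label{inverse}
\|W^\circ\|_{0,h}\lesssim\|W\|,\qquad |W^\circ|_{1,h}\lesssim\|\hh^{-1}W\|\qquad\forall\,W\in[W_h]^2.
\end{equation}
For $\Phi\in[H^1(\Omega)]^2$, let $\ul I\Phi$ have element part $P_k\Phi$, and face part $P_M\Phi$ on interior faces and $\Phi$ on $\Gamma$. By \eqref{defG},
\begin{equation}\label{commute}
G\ul I\Phi=P_k\nabla\Phi.
\end{equation}
If $\Phi$ vanishes on $\Gamma$, then $\ul I\Phi\in X_h$, and the trace and Poincar\'e inequalities give $|\ul I\Phi|_{1,h}\lesssim\|\nabla\Phi\|$.

The first lemma provides a moment-preserving smoother of the kind used by Ern and Zanotti \cite{EZ}. It enters only the analysis, and its construction is recalled in the Appendix.

\begin{lemma}\label{lem:smoother}
There is a linear map $E:X_h\to[H_0^1(\Omega)]^2$ such that $\ul IE\ul V=\ul V$ and
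\[
\|\nabla E\ul V\|+\|\hh^{-1}(E\ul V-V)\|+\|G\ul V\|+\|\ul V\|_{0,h}\lesssim|\ul V|_{1,h}.
\]
\end{lemma}

The space of top modes is $Z_h=\{W\in[W_h]^2:P_{k-1}W=0\}$. For $\ul V\in X_h$ define
\[
V^\flat=P_{k-1}V\quad\text{if }k\ge1,\qquad V^\flat|_K=\frac1{|\partial K|}\int_{\partial K}\wh V\quad\text{if }k=0.
\]
Set $V^\sharp=V-V^\flat\in Z_h$, $\ul V^\flat=(V^\flat,\wh V)$ and $\ul V^\sharp=(V^\sharp)^\circ$, so that $\ul V=\ul V^\flat+\ul V^\sharp$. For $k\ge1$ the function $V^\flat$ is orthogonal to $Z_h$. This fails for $k=0$, which is why that case is different.

The next lemma collects standard facts about these spaces; compare \cite{CGS,LS,JWY}.

\begin{lemma}\label{lem:split}
For $W\in Z_h$ we have $GW^\circ=0$ and $\|W\|_{\partial K}^2\simeq h_K^{-1}\|W\|_K^2$. For $\ul V\in X_h$,
\begin{equation}\label{split}
|\ul V^\flat|_{1,h}\lesssim\|G\ul V\|,\qquad \|\hh^{-1/2}V^\sharp\|+\|\ul V\|_{0,h}\lesssim\tn{\ul V}.
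\end{equation}
\end{lemma}

\begin{proof}
The identity $GW^\circ=0$ follows from \eqref{defG}, because $\nabla\cdot R$ has degree at most $k-1$. Suppose a component $w$ of $W$ vanishes on a face of $K$. Then $w=\theta w'$, where $\theta$ is a barycentric coordinate and $w'\in\mathcal P^{k-1}(K)$. Orthogonality gives $(\theta w',w')_K=0$, so $w=0$ on $K$. The norm equivalence follows by scaling.

In particular $G\ul V=G\ul V^\flat$. Let $k\ge1$. The normal traces of a field in $[\mathcal P^k(K)]^d$ and its moments against $[\mathcal P^{k-2}(K)]^d$ are among the Brezzi--Douglas--Marini degrees of freedom (see \cite{AFW} for general $d$), so they can be prescribed independently. Choose $R$ with $R\cdot\bm n=h_K^{-1}(\wh V-V^\flat)$ and $P_{k-2}R=\nabla V^\flat$. By \eqref{defG},
\[
(G\ul V,R)_K=\|\nabla V^\flat\|_K^2+h_K^{-1}\|V^\flat-\wh V\|_{\partial K}^2.
\]
By Piola scaling, $R$ can be chosen with $\|R\|_K^2$ bounded by a multiple of the right side. This gives the first inequality in \eqref{split}. If $k=0$, then $G\ul V|_K$ is the gradient of the affine function whose face averages are $\wh V$. Hence $|V^\flat-\wh V|\le h_K|G\ul V|$ on $\partial K$, and the same inequality holds.

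On element boundaries $V^\sharp=(V-\wh V)-(V^\flat-\wh V)$, so $\|\hh^{-1/2}V^\sharp\|\lesssim\|V^\sharp\|_\partial\lesssim\tn{\ul V}$. To bound $\|\ul V\|_{0,h}$, apply Lemma \ref{lem:smoother} to $\ul V^\flat$ and \eqref{inverse} to $\ul V^\sharp$.
\end{proof}

The Cauchy--Schwarz inequality gives
\begin{equation}\label{C01}
|\CC(\ul U,\ul V)|\lesssim\|\ul U\|_{0,h}|\ul V|_{1,h}
\end{equation}
whenever $U,V$ are piecewise $H^1$ and $\wh U,\wh V$ are square integrable. When both face parts vanish, a piecewise constant factor can be moved from one argument of $\CC$ to the other. Therefore \eqref{inverse} yields
\begin{equation}\label{Cloc}
|\CC(U^\circ,W^\circ)|\lesssim\|\hh^{s-1}U\|\,\|\hh^{-s}W\|\qquad\forall\,U,W\in[W_h]^2,\ s\in\mathbb R.
\end{equation}

\begin{lemma}\label{lem:forms}
For $\ul U,\ul V\in X_h$,
\begin{gather}
\CC(\ul V,\ul U)=(U,\sigma\bm\beta\cdot\nabla V)+\langle-b\wh U+(\tau-b)(U-\wh U),V-\wh V\rangle,\label{transpose}\\
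|\CC(\ul U,\ul V)|\lesssim|\ul U|_{1,h}\|\ul V\|_{0,h},\qquad |\CC(\ul U,\ul V)|\lesssim\tn{\ul U}\,\tn{\ul V},\label{C10}\\
\BB(\ul V,\ul V)\gtrsim\tn{\ul V}^2.\label{coercive}
\end{gather}
In particular, \eqref{hdg} has a unique solution.
\end{lemma}

\begin{proof}
Integrate by parts and use $\nabla\cdot\bm\beta=0$ and $\langle b\wh U,\wh V\rangle=0$. This gives \eqref{transpose}, and with it the first bound in \eqref{C10}. For the second bound, write
\[
\CC(\ul U,\ul V)=\CC(\ul U^\flat,\ul V)+\CC(\ul U^\sharp,\ul V^\flat)+\CC(\ul U^\sharp,\ul V^\sharp).
\]
Estimate the three terms by the first bound, by \eqref{C01}, and by \eqref{Cloc} with $s=1/2$, and then use \eqref{split}. Averaging \eqref{transpose} with the definition of $\CC$ gives
\[
\CC(\ul V,\ul V)=\langle(\tau-\tfrac12b)(V-\wh V),V-\wh V\rangle.
\]
Since $(\JJ V,V)=0$, condition \textbf{(A)} implies \eqref{coercive}. By \eqref{split}, $\tn{\cdot}$ is a norm on $X_h$, so the square system \eqref{primal} is nonsingular.
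\end{proof}

On the top modes, $\BB$ controls both the stabilization and the coupling.

\begin{lemma}\label{lem:local}
Let $s\in\{0,1\}$ and $A\ge0$. If $U\in Z_h$ satisfies $|\BB(U^\circ,W^\circ)|\le A\|\hh^{-s}W\|$ for all $W\in Z_h$, then
\[
\|\hh^{s-1}U\|+\lambda\|\hh^sU\|\lesssim A.
\]
\end{lemma}

\begin{proof}
Take $W=\hh^{2s-1}U$. Applying \eqref{coercive} and Lemma \ref{lem:split} to $(\hh^{s-1/2}U)^\circ$, we get
\[
\|\hh^{s-1}U\|^2\lesssim\BB(U^\circ,W^\circ)\le A\|\hh^{s-1}U\|.
\]
Now take $W=\hh^{2s}\JJ U$. By \eqref{Cloc},
\[
\lambda\|\hh^sU\|^2=\BB(U^\circ,W^\circ)-\CC(U^\circ,W^\circ)\lesssim\big(A+\|\hh^{s-1}U\|\big)\|\hh^sU\|.\qedhere
\]
\end{proof}

\subsection{Proof of Main Results}

The proof has five steps. The first three establish Theorem \ref{thm:main}, and the last two establish Theorem \ref{thm:super} and Corollary \ref{cor:data}. Put
\[
\ul\delta=(Y,Y)-\ul IY,\qquad \ul D=\ul Y_h-\ul IY\in X_h,\qquad \rho(\ul V)=(LY,V)-\BB(\ul IY,\ul V),
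\]
where $(Y,Y)$ stands for $Y$ together with its trace on the faces. By \eqref{primal},
\begin{equation}\label{errD}
\BB(\ul D,\ul V)=\rho(\ul V)\qquad\forall\,\ul V\in X_h.
\end{equation}

\subsubsection{Step 1: The consistency error.}

\begin{lemma}\label{lem:consistency}
For $\Phi\in[H_0^1(\Omega)]^2$,
\begin{equation}\label{rho_id}
\rho(\ul I\Phi)=\big((I-P_k)\Delta Y,(I-P_k)\Phi\big)+\big((I-P_k)\nabla Y,(I-P_k)\nabla\Phi\big)+\CC(\ul\delta,\ul I\Phi).
\end{equation}
Moreover $\|\ul\delta\|_{0,h}\lesssim\eta_\gamma$, and for $\ul V\in X_h$ and $\Psi\in[H^2(\Omega)\cap H_0^1(\Omega)]^2$,
\begin{align}
|\rho(\ul V)|&\lesssim\eta(Y_1)|\ul V_1|_{1,h}+\eta(Y_2)|\ul V_2|_{1,h}\le\eta_\gamma|\ul V|_{1,h},\label{rho_bound}\\
|(V,L^*\Psi)-\BB(\ul V,\ul I\Psi)|&\lesssim h\|\Psi\|_2|\ul V|_{1,h}.\label{adj_bound}
\end{align}
\end{lemma}

\begin{proof}
The terms with $\lambda$ cancel in $\rho$, because $(\JJ Y,V)=(\JJ P_kY,V)$. Integration by parts and $\langle bY,\wh V\rangle=0$ give $(\sigma\bm\beta\cdot\nabla Y,V)=\CC((Y,Y),\ul V)$. With \eqref{commute} we obtain
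\begin{equation}\label{rho_form}
\rho(\ul V)=-(\Delta Y,V)-(\nabla Y,G\ul V)+\CC(\ul\delta,\ul V).
\end{equation}
Taking $\ul V=\ul I\Phi$ and adding $(\Delta Y,\Phi)+(\nabla Y,\nabla\Phi)=0$ gives \eqref{rho_id}.

We have $\wh\delta=(I-P_M)\delta$ on interior faces and $\wh\delta=0$ on $\Gamma$. The trace inequality therefore gives $\|\ul\delta\|_{0,h}\lesssim\|\delta\|+\|\hh\nabla\delta\|$. Write $\nabla\delta=(I-P_k)\nabla Y+R$ with $R=P_k\nabla\delta$. If $\varphi_K$ is the product of the barycentric coordinates of $K$, then
\[
\|R\|_K^2\lesssim(R,\varphi_KR)_K=-(\delta,\nabla\cdot(\varphi_KR))_K-((I-P_k)\nabla Y,\varphi_KR)_K.
\]
An inverse inequality yields $\|\hh\nabla\delta\|\lesssim\|\delta\|+\|\hh(I-P_k)\nabla Y\|$. This argument applies to each component, so $\|\ul\delta_i\|_{0,h}\lesssim\eta(Y_i)$ for $i=1,2$.

Now take $\Phi=E\ul V$ in \eqref{rho_id}. No term couples the two components, and so Lemma \ref{lem:smoother} and \eqref{C01} give \eqref{rho_bound}.

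By \eqref{transpose}, the transpose of $\BB$ on $X_h$ is obtained by replacing $(\bm\beta,\tau,\lambda)$ with $(-\bm\beta,\tau-b,-\lambda)$. The same replacement turns $L$ into $L^*$. Repeating the argument bounds the left side of \eqref{adj_bound} by a multiple of $(\eta(\Psi_1)+\eta(\Psi_2))|\ul V|_{1,h}$. It remains to use \eqref{rate} with $m=0$.
\end{proof}

\subsubsection{Step 2: The coupled corrector and the error equation.}

The norm in \eqref{rho_bound} is stronger than the norm in \eqref{coercive}, but by \eqref{split} only on the top modes. We solve for these modes exactly. Let $\Theta\in Z_h$ be the solution of
\begin{equation}\label{corrector}
\CC(\Theta^\circ,W^\circ)+\lambda(\JJ\Theta,W)=\rho(W^\circ)\qquad\forall\,W\in Z_h.
\end{equation}
This problem decouples over the elements. Its left side is $\BB(\Theta^\circ,W^\circ)$, so it is uniquely solvable by \eqref{coercive}. Set $\ul\xi=\ul D-\Theta^\circ$. Since $G\Theta^\circ=0$,
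\begin{equation}\label{decomp}
Y-Y_h=(I-P_k)Y-\Theta-\xi,\qquad Q-Q_h=(I-P_k)Q+G\ul\xi.
\end{equation}

\begin{lemma}\label{lem:corrector}
The corrector satisfies
\begin{equation}\label{theta_bound}
\|\Theta\|+\lambda\|\hh\Theta\|\lesssim\eta_\gamma.
\end{equation}
Furthermore $\BB(\ul\xi,W^\circ)=0$ for all $W\in Z_h$, and
\begin{equation}\label{key}
|\BB(\ul\xi,\ul V)+\lambda(\JJ\Theta,V^\flat)|\lesssim\eta_\gamma\|G\ul V\|\qquad\forall\,\ul V\in X_h.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{rho_bound} and \eqref{inverse}, $|\rho(W^\circ)|\lesssim\eta_\gamma\|\hh^{-1}W\|$. Lemma \ref{lem:local} with $s=1$ gives \eqref{theta_bound}. From \eqref{errD},
\begin{equation}\label{errxi}
\BB(\ul\xi,\ul V)=\rho(\ul V)-\CC(\Theta^\circ,\ul V)-\lambda(\JJ\Theta,V).
\end{equation}
By \eqref{corrector}, the right side vanishes for $\ul V=W^\circ$ with $W\in Z_h$. Hence we may replace $\ul V$ by $\ul V^\flat$ on the right. Then \eqref{rho_bound}, \eqref{C01}, \eqref{theta_bound} and \eqref{split} give
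\[
|\rho(\ul V^\flat)-\CC(\Theta^\circ,\ul V^\flat)|\lesssim(\eta_\gamma+\|\Theta\|)|\ul V^\flat|_{1,h}\lesssim\eta_\gamma\|G\ul V\|.\qedhere
\]
\end{proof}

\subsubsection{Step 3: Estimates for $\xi$ by an energy argument.}

\begin{lemma}\label{lem:energy}
If $k\ge1$, then $\tn{\ul\xi}+|\ul\xi|_{1,h}+\|\hh^{-1}\xi^\sharp\|+\lambda\|\xi^\sharp\|\lesssim\eta_\gamma$.
\end{lemma}

\begin{proof}
Since $k\ge1$, we have $(\JJ\Theta,V^\flat)=0$. Taking $\ul V=\ul\xi$ in \eqref{key} and using \eqref{coercive} gives $\tn{\ul\xi}\lesssim\eta_\gamma$. Thus $|\ul\xi^\flat|_{1,h}\lesssim\eta_\gamma$ by \eqref{split}. For $W\in Z_h$ we have $\BB(\ul\xi,W^\circ)=0$, $GW^\circ=0$ and $(\JJ\xi^\flat,W)=0$. Hence, by \eqref{C10},
\[
|\BB(\ul\xi^\sharp,W^\circ)|=|\CC(\ul\xi^\flat,W^\circ)|\lesssim\eta_\gamma\|W\|.
\]
Lemma \ref{lem:local} with $s=0$ gives the bounds on $\xi^\sharp$, and \eqref{inverse} then gives $|\ul\xi^\sharp|_{1,h}\lesssim\eta_\gamma$.
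\end{proof}

For $k=0$ we also use a rotated test function, as in \cite{BLS,LZ}.

\begin{lemma}\label{lem:energy0}
Let $k=0$ and $\omega=(\gamma^{1/2}+h_{\min})^{-1/2}$. Then $\|\xi\|\lesssim\eta_\gamma$ and $\|G\ul\xi\|\lesssim(1+\omega)\eta_\gamma$.
\end{lemma}

\begin{proof}
Let $\tn{\ul V}_\lambda^2=\tn{\ul V}^2+\lambda\|V\|^2$. This norm is invariant under $\JJ$. We have $\BB(\ul\xi,\JJ\ul\xi)=\lambda\|\xi\|^2+\CC(\ul\xi,\JJ\ul\xi)$, so Lemma \ref{lem:forms} gives
\[
\tn{\ul\xi}_\lambda^2\lesssim\BB(\ul\xi,\ul\xi)+|\BB(\ul\xi,\JJ\ul\xi)|.
\]
Note that $\omega^2=\lambda/(1+\lambda h_{\min})$. Writing $V^\flat=V-V^\sharp$ and using \eqref{split} and \eqref{theta_bound}, we find
\begin{align*}
\lambda|(\JJ\Theta,V^\flat)|&\le\lambda\|\Theta\|\|V\|+\lambda\|\hh^{1/2}\Theta\|\|\hh^{-1/2}V^\sharp\|\\
&\lesssim\lambda^{1/2}\|(1+\lambda\hh)^{1/2}\Theta\|\,\tn{\ul V}_\lambda\lesssim\omega\,\eta_\gamma\tn{\ul V}_\lambda.
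\end{align*}
Apply \eqref{key} with $\ul V=\ul\xi$ and $\ul V=\JJ\ul\xi$ to obtain $\tn{\ul\xi}_\lambda\lesssim(1+\omega)\eta_\gamma$. This bounds $G\ul\xi$. It also bounds $\xi$, because $(1+\lambda^{1/2})\|\xi\|\lesssim\tn{\ul\xi}_\lambda$ and $\omega\le\lambda^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Unique solvability is part of Lemma \ref{lem:forms}. Insert \eqref{theta_bound} and Lemmas \ref{lem:energy} and \ref{lem:energy0} into \eqref{decomp}, using $\|\xi\|\lesssim\tn{\ul\xi}$ when $k\ge1$. For the control, note that $\gamma^{1/2}(u-u_h)=\gamma^{-1/2}(z-z_h)$.
\end{proof}

\subsubsection{Step 4: Estimate for $\|\xi\|$ by a duality argument.}

We use the adjoint of the whole coupled system. Its regularity is uniform in $\lambda$; compare \cite{BLS}.

\begin{lemma}\label{lem:reg}
Let $\Omega$ be convex and $\Xi\in[L^2(\Omega)]^2$. There is a unique $\Psi\in[H_0^1(\Omega)]^2$ with $L^*\Psi=\Xi$, and
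\[
\|\Psi\|_2+\lambda^{1/2}\|\nabla\Psi\|+\lambda\|\Psi\|\lesssim\|\Xi\|.
\]
The same holds with $L$ in place of $L^*$.
\end{lemma}

\begin{proof}
The two lower order terms are skew-symmetric, so the Lax--Milgram lemma gives a unique solution with $\|\nabla\Psi\|\lesssim\|\Xi\|$. Testing with $\JJ\Psi$ removes the Laplacian and gives $\lambda\|\Psi\|\le\|\Xi\|+\|\bm\beta\cdot\nabla\Psi\|\lesssim\|\Xi\|$. The equation now gives $\|\Delta\Psi\|\lesssim\|\Xi\|$. Finally, $\|\Psi\|_2\lesssim\|\Delta\Psi\|$ on a convex domain \cite{Grisvard}, and $\|\nabla\Psi\|^2\le\|\Delta\Psi\|\|\Psi\|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:data}]
The pair $(y-y_d,\lambda z)$ vanishes on $\Gamma$, and $L$ maps it to the pair $(f+\Delta y_d-\bm\beta\cdot\nabla y_d,\,0)$. Lemma \ref{lem:reg} gives $\|Y\|_2\lesssim\|f\|+\|y_d\|_2$. Now use \eqref{rate} with $m=0$.
\end{proof}

The next lemma will be used for both the upper and the lower bounds.

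\begin{lemma}\label{lem:dual}
Let $k\ge1$. For all $\Psi\in[H^2(\Omega)\cap H_0^1(\Omega)]^2$,
\begin{equation}\label{dual}
|(\xi,L^*\Psi)+\lambda(\JJ\Theta,\Psi)|\lesssim h\,\eta_\gamma\|\Psi\|_2.
\end{equation}
If $\Omega$ is convex, then $\|\xi\|\lesssim\kappa\,\eta_\gamma$.
\end{lemma}

\begin{proof}
By \eqref{adj_bound} and Lemma \ref{lem:energy}, we may replace $(\xi,L^*\Psi)$ by $\BB(\ul\xi,\ul I\Psi)$ in \eqref{dual}. Let $\ul\zeta=\ul\delta-\Theta^\circ$, so that $\|\ul\zeta\|_{0,h}\lesssim\eta_\gamma$ and $P_0\zeta=0$. Equations \eqref{errxi} and \eqref{rho_id} give
\begin{align*}
\BB(\ul\xi,\ul I\Psi)+\lambda(\JJ\Theta,\Psi)&=\big((I-P_k)\Delta Y,(I-P_k)\Psi\big)\\
&\quad+\big((I-P_k)\nabla Y,(I-P_k)\nabla\Psi\big)+\CC(\ul\zeta,\ul I\Psi).
\end{align*}
Let $\ul\Psi$ denote $\Psi$ together with its trace. Since $k\ge1$,
\[
\|\hh^{-1}(I-P_k)\Psi\|+\|(I-P_k)\nabla\Psi\|+|\ul I\Psi-\ul\Psi|_{1,h}\lesssim h\|\Psi\|_2.
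\]
This bounds the first two terms. For the third, write
\[
\CC(\ul\zeta,\ul I\Psi)=\CC(\ul\zeta,\ul I\Psi-\ul\Psi)-\big(\zeta,(I-P_0)(\sigma\bm\beta\cdot\nabla\Psi)\big),
\]
and use \eqref{C01} and $\|\bm\beta\cdot\nabla\Psi\|_1\lesssim\|\Psi\|_2$. This proves \eqref{dual}.

Now let $\Omega$ be convex and take $\Psi$ from Lemma \ref{lem:reg} with $\Xi=\xi$. Then
\[
\|\xi\|^2\lesssim h\,\eta_\gamma\|\xi\|+\lambda|(\JJ\Theta,(I-P_{k-1})\Psi)|.
\]
We estimate the last term with \eqref{theta_bound}. If $k\ge2$, it is at most a multiple of $\lambda\|\hh^2\Theta\|\|\Psi\|_2\lesssim h\eta_\gamma\|\xi\|$. If $k=1$, it is at most a multiple of
\[
\lambda\|\hh\Theta\|\|\nabla\Psi\|\lesssim\min\{1,\lambda h\}\,\eta_\gamma\,\lambda^{-1/2}\|\xi\|\lesssim\frac{\gamma^{1/4}h}{\gamma^{1/2}+h}\,\eta_\gamma\|\xi\|.\qedhere
\]
\end{proof}

\subsubsection{Step 5: Estimates for $\|Y-Y_h^\star\|$ and $\|u-u_h\|$.}

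\begin{proof}[Proof of Theorem \ref{thm:super}]
By \eqref{post}, \eqref{decomp} and $P_0\Theta=0$,
\begin{equation}\label{means}
P_0(Y_h^\star-Y)=P_0\xi.
\end{equation}
On each element, $\nabla Y_h^\star$ is the $L^2$ projection of $-Q_h$ onto gradients of polynomials of degree at most $k+1$. Lemma \ref{lem:grad} in the Appendix and Theorem \ref{thm:main} therefore give
\[
\|\nabla(Y-Y_h^\star)\|\lesssim\|(I-P_k)Q\|+\|Q-Q_h\|\lesssim\eta_\gamma.
\]
The elementwise Poincar\'e inequality yields $\|Y-Y_h^\star\|\lesssim\|\xi\|+h\eta_\gamma$, and \eqref{main_post} follows from Lemma \ref{lem:dual}.

For \eqref{main_control}, recall that $u=\lambda Y_2$, so that $u_h-P_ku=\lambda D_2$. It suffices to bound $\lambda\|D_2\|$.

Suppose first that $h^2\le\gamma\le1$. Test \eqref{corrector} with $W=(0,\hh\Theta_2)$. As in Lemma \ref{lem:local}, the componentwise bound in \eqref{rho_bound} gives $\|\Theta_2\|\lesssim\eta(Y_2)+\lambda h\|\Theta_1\|$. Since $\lambda\ge1$, we also have $\kappa\le2\lambda h$. Hence
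\[
\lambda\|D_2\|\le\lambda\|\Theta_2\|+\lambda\|\xi\|\lesssim\eta(u)+\lambda^2h\,\eta_\gamma=(1+\lambda h)\eta(u)+\frac h\gamma\,\eta(y).
\]
This proves \eqref{main_control} in the present case, because $\lambda h\le1$.

Suppose next that $\gamma\le h^2$. Test \eqref{errD} with $(\JJ D)^\circ$. By \eqref{rho_bound}, \eqref{C01}, Lemma \ref{lem:smoother} and \eqref{inverse},
\[
\lambda\|D\|^2\lesssim\big(\eta_\gamma+\|G\ul D\|+\|\ul D\|_{0,h}\big)\|\hh^{-1}D\|.
\]
The sum in parentheses is $\lesssim\eta_\gamma$ by \eqref{split}, \eqref{theta_bound} and Lemma \ref{lem:energy}. Quasi-uniformity gives $\lambda\|D\|\lesssim h^{-1}\eta_\gamma\le h^{-1}\eta(y)+\eta(u)$, and \eqref{main_control} follows again.
\end{proof}

\section{Examples with Matching Lower Bounds}
\label{sec:examples}

We now show that the factors containing $\gamma$ on the right sides of \eqref{main_flux}, \eqref{main_post} and \eqref{main_control} are attained. Take $\Omega=(0,1)^2$, $\bm\beta=\bm0$, $\tau_1=\tau_2=1$, and
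\begin{equation}\label{example}
f=x_1^k,\qquad y_d=-\frac{x_1^{k+2}}{(k+1)(k+2)},\qquad g=y_d|_\Gamma.
\end{equation}
For every $\gamma$ the solution is $y=y_d$ and $z=u=0$, so there are no layers. All hypotheses of \cite{HSSZZ} hold, and $\eta_\gamma\simeq h^{k+1}$ on quasi-uniform meshes. The \emph{uniform mesh} of size $h=\sqrt2/N$ consists of $N^2$ equal squares, each cut along the same diagonal.

\begin{theorem}\label{thm:sharp}
For each $k\ge0$ there is $c_0>0$ such that the following holds for the problem \eqref{example} whenever $0<\gamma\le c_0$ and $h=\sqrt2/N\le c_0$ with $N\in\mathbb N$.
\begin{itemize}
\item[(a)] If $k\ge1$, then on the uniform mesh
\[
\|u-u_h\|\gtrsim\frac{h^{k+2}}{\gamma+h^2}.
\]
\item[(b)] If $k=0$, there is a mesh of size $h$ on which
\[
\|\bm q-\bm q_h\|+\gamma^{-1/2}\|\bm p-\bm p_h\|\gtrsim\frac{h}{(\gamma^{1/2}+h)^{1/2}}.
\]
\item[(c)] If $k=1$, there is a mesh of size $h$ on which
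\[
\|y-y_h^\star\|+\gamma^{1/2}\|u-u_h^\star\|\gtrsim h^3+\frac{\gamma^{1/4}h^3}{\gamma^{1/2}+h}.
\]
\end{itemize}
The meshes in (b) and (c) depend on $\gamma$, but they are shape regular and quasi-uniform with constants independent of $h$ and $\gamma$.
\end{theorem}

At $\gamma=h^2$, the three lower bounds are of order $h^k$, $h^{1/2}$ and $h^{5/2}$.

\subsection{The corrector and the control error}

Let $Z(K)$ be the orthogonal complement of $\mathcal P^{k-1}(K)$ in $\mathcal P^k(K)$. Define an operator $S$ on $Z(K)$ and a function $r\in Z(K)$ by
\[
(Sw',w)_K=\langle w',w\rangle_{\partial K},\qquad (r,w)_K=(f,w)_K+\langle y-P_ky,w\rangle_{\partial K}
\]
for all $w,w'\in Z(K)$. By Lemma \ref{lem:split}, $S$ is symmetric with eigenvalues $\simeq h_K^{-1}$. By \eqref{rho_form}, $\rho(W^\circ)=(r,W_1)$ for $W\in Z_h$. Thus \eqref{corrector} reads $S\Theta_1-\lambda\Theta_2=r$ and $S\Theta_2+\lambda\Theta_1=0$, so that
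\begin{equation}\label{explicit}
\Theta_1=S(S^2+\lambda^2)^{-1}r,\qquad \Theta_2=-\lambda(S^2+\lambda^2)^{-1}r.
\end{equation}
In particular $\lambda(\Theta_1-\Theta_2)=Tr$, where $T=\lambda(S+\lambda)(S^2+\lambda^2)^{-1}$. This operator is symmetric with eigenvalues $\simeq t(h_K)$, where $t(s)=s/(\gamma^{1/2}+s)$.

Let $r_0=(I-P_{k-1})x_1^k$. The only nonzero derivative of $y$ of order $k+1$ is $-x_1$, so scaling gives
\[
\|r_0\|_K\simeq h_K^k|K|^{1/2},\qquad \|r-r_0\|_K\lesssim\Big(\max_Kx_1\Big)h_K^k|K|^{1/2}.
\]
Call a triangle \emph{standard} if it is half of a square with sides parallel to the axes. On standard triangles, all the constants above depend only on $k$. We can therefore fix $a\in(0,1)$, depending only on $k$, such that every standard triangle $K\subset\{x_1\le a\}$ satisfies
\begin{equation}\label{standard}
\|r-r_0\|_K\le\tfrac12\|r_0\|_K,\qquad (Tr,r_0)_K\simeq t(h_K)h_K^{2k}|K|.
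\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Since $u=0$, we have $(I-P_{k-1})u_h=\lambda(\Theta_2+\xi_2^\sharp)$. Use \eqref{explicit} and \eqref{standard} on the elements in $\{x_1\le a\}$ for the first term, and Lemma \ref{lem:energy} for the second. For $h\le a/2$ this gives
\[
\lambda\|\Theta_2\|\gtrsim\frac{\lambda^2h^k}{h^{-2}+\lambda^2}=\frac{h^{k+2}}{\gamma+h^2},\qquad
\lambda\|\xi^\sharp\|\lesssim\min\{1,\lambda h\}h^{k+1}\lesssim(\gamma^{1/2}+h)\frac{h^{k+2}}{\gamma+h^2}.
\]
The first term dominates when $c_0$ is small.
\end{proof}

\subsection{Striped meshes and the two lowest degrees}

The corrector depends on the local mesh size. It produces the largest error when the mesh size oscillates on a suitable length scale $\ell$.

Let $\ell$ be a multiple of $1/N$ and let $\nu\ge2$ be an integer. Divide the uniform mesh into the strips $j\ell<x_1<(j+1)\ell$. In strips with odd $j$, replace each square by $\nu^2$ equal squares cut along the diagonal. If a triangle of an even strip receives new nodes on its vertical edge, join them to the opposite vertex. The resulting mesh is conforming and has size $h$. Its shape regularity and quasi-uniformity depend only on $\nu$, and the triangles that are not standard touch the interfaces between strips.

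Fix $\psi_0\in C_c^\infty(1/4,3/4)$ and $\chi\in C_c^\infty((0,a)\times(0,1))$, both nonzero and with values in $[0,1]$. Let $\psi(s)=(-1)^j\psi_0(s-j)$ for $j\le s\le j+1$, and put
\[
v(x)=\chi(x)\psi(x_1/\ell),\qquad \phi(x)=\ell\,\chi(x)\int_0^{x_1/\ell}\psi(s)\,ds.
\]
The integral is bounded, because $\psi$ is periodic with mean zero. For $\ell\le1$ we have, pointwise,
\begin{equation}\label{testfun}
|\phi|+|\partial_1\phi-v|+|\partial_2\phi|\lesssim\ell,\qquad |\nabla v|+|\nabla^2\phi|\lesssim\ell^{-1}.
\end{equation}
Suppose $\ell$ and $h/\ell$ are small. Then the support of $v$ meets only standard triangles contained in $\{x_1\le a\}$. Moreover $v\ge0$ on the even strips, and its integral over them is bounded below by a positive constant. In the two proofs below, $c$ and $C$ are positive constants independent of $\nu$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Choose $\ell$ between $(\gamma^{1/2}+h)^{1/2}$ and twice this number. Both $\ell$ and $h/\ell$ are small when $c_0$ is small. Let $m$ be the piecewise constant function with $m|_K=|K|/|\partial K|$. By \eqref{standard}, $1/2\le r\le3/2$ on the support of $v$. Hence $(mr,v)\ge(c-C/\nu)h$, and we fix $\nu$ so that
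\begin{equation}\label{mr}
(mr,v)\gtrsim h.
\end{equation}

Let $\mathbb E=\|Q-Q_h\|$. The flux decomposition in \eqref{decomp} is orthogonal, so $\|G\ul D\|\le\mathbb E$ and $\eta_\gamma\lesssim h\lesssim\|(I-P_0)Q\|\le\mathbb E$. Then \eqref{split} gives $|\ul D^\flat|_{1,h}\lesssim\mathbb E$, and \eqref{main_scalar} gives $\|D\|\lesssim\mathbb E$. By Lemma \ref{lem:smoother} and \eqref{inverse}, it follows that $\|\ul D\|_{0,h}\lesssim\mathbb E$. Testing \eqref{errD} with $\ul I\Phi$ now yields
\begin{equation}\label{negative}
\lambda|(\JJ D,\Phi)|\lesssim\mathbb E\,\|\nabla\Phi\|\qquad\forall\,\Phi\in[H_0^1(\Omega)]^2.
\end{equation}

Next test \eqref{errD} with $W^\circ$, where $W_1$ is the indicator function of one element and $W_2=0$. This gives
\[
mr=D_1-\lambda mD_2-D_1^\flat.
\]
Within each strip, $m$ is constant on the support of $v$. Hence $mv\in H_0^1(\Omega)$ and $\|\nabla(mv)\|\lesssim h/\ell$. By \eqref{negative},
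\[
|(D_1,v)|+\lambda|(D_2,mv)|\lesssim(\gamma^{1/2}+h)\ell^{-1}\mathbb E\le\ell\,\mathbb E.
\]
Let $w$ be the first component of $E\ul D^\flat$. Lemma \ref{lem:smoother} and \eqref{testfun} give
\[
|(D_1^\flat,v)|=|(D_1^\flat-w,v)+(w,v-\partial_1\phi)-(\partial_1w,\phi)|\lesssim(h+\ell)\mathbb E\lesssim\ell\,\mathbb E.
\]
Comparing with \eqref{mr}, we obtain $\mathbb E\gtrsim h/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
Let $\mathbb E=\|Y-Y_h^\star\|$. On a quasi-uniform mesh, $\mathbb E\ge\|(I-P_2)y\|\gtrsim h^3$. Let $c_1\in(0,1)$ be a constant to be chosen. If $h\ge c_1\gamma^{1/4}$, then $\gamma^{1/4}/(\gamma^{1/2}+h)\le1/c_1$, and the uniform mesh has the required property.

Otherwise use the striped mesh with $\gamma^{1/4}\le\ell\le2\gamma^{1/4}$, so that $h/\ell\le c_1$. Let $\Psi$ be the pair with $\Psi_1=\Psi_2=\phi$. Then $\lambda(\JJ\Theta,\Psi)=(Tr,\phi)$. On a triangle $K$ with centroid $x_K$, the function $r_0$ is the first component of $x-x_K$. Taylor's formula and \eqref{testfun} give
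\[
|\phi-\phi(x_K)-(P_0v)\,r_0|\lesssim h_K(\ell+h/\ell)\qquad\text{on }K.
\]
Since $Tr$ has mean zero on every element, \eqref{standard} yields
\[
(Tr,\phi)\ge t(h)h^2\big(c-C\nu^{-2}-C_\nu(\ell+h/\ell)\big),
\]
where $C_\nu$ may depend on $\nu$. Fix first $\nu$, and then $c_1$ and $c_0$, so that the last factor is at least $c/2$.

By \eqref{means} and Lemma \ref{lem:energy}, $\|\xi\|\le\|P_0\xi\|+\|\xi^\sharp\|\lesssim\mathbb E+h^3\lesssim\mathbb E$. By \eqref{testfun}, $\|L^*\Psi\|+\|\Psi\|_2\lesssim\ell^{-1}+\lambda\ell\lesssim\gamma^{-1/4}$. Hence \eqref{dual} gives
\[
\frac{h^3}{\gamma^{1/2}+h}=t(h)h^2\lesssim\lambda(\JJ\Theta,\Psi)\lesssim\|\xi\|\|L^*\Psi\|+h^3\|\Psi\|_2\lesssim\gamma^{-1/4}\mathbb E.\qedhere
\]
\end{proof}

\section{Conclusions}

For $k\ge1$, the HDG method of \cite{HSSZZ} is quasi-optimal up to oscillation in the scaled variables, uniformly in $\gamma$, on Lipschitz polyhedra and shape-regular simplicial meshes. For $k\ge2$ on convex domains, its superconvergence is uniform as well. The losses at the lower degrees and in the unweighted control error are properties of the method, and all three come from the local corrector \eqref{corrector}. The proofs use the skew-symmetry of the coupling, which requires unconstrained control and observation on the same region. We have not treated control constraints, partial observation or vanishing diffusion.

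\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:smoother}]
Let $E_0$ be the continuous piecewise polynomial of degree $\max\{k,1\}$ that vanishes on $\Gamma$ and equals the average of the values of $V$ at each interior Lagrange node. The standard averaging estimate \cite{EG} bounds $\|\hh^{-1}(V-E_0)\|^2$ by a multiple of $\sum_eh_e^{-1}\|[V]\|_e^2$. Here $h_e$ is the diameter of the face $e$, and $[V]$ is the jump of $V$ on interior faces and its trace on $\Gamma$. Since $[V]=[V-\wh V]$,
\[
\|\hh^{-1}(V-E_0)\|+\|\hh^{-1/2}(\wh V-E_0)\|_\partial\lesssim|\ul V|_{1,h}.
\]

For an interior face $e$, let $\varphi_e$ be the product of the hat functions of its vertices. Choose $w_e\in[\mathcal P^k(e)]^2$ with $P_M(\varphi_ew_e)=P_M(\wh V-E_0)$ on $e$. Extend $w_e$ as a homogeneous polynomial of degree $k$ in those hat functions, and set $E_1=E_0+\sum_e\varphi_ew_e$. On each element choose $w_K\in[\mathcal P^k(K)]^2$ with $P_k(\varphi_Kw_K)=P_k(V-E_1)$, where $\varphi_K$ is the element bubble. Put $E\ul V=E_1+\sum_K\varphi_Kw_K$.

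Each local problem is uniquely solvable because the bubble is positive in the interior of its face or element. By construction $\ul IE\ul V=\ul V$. Scaling gives
\[
\|\hh^{-1}(E_1-E_0)\|\lesssim\|\hh^{-1/2}(\wh V-E_0)\|_\partial,\qquad
\|\hh^{-1}(E\ul V-E_1)\|\lesssim\|\hh^{-1}(V-E_1)\|.
\]
Thus $\|\hh^{-1}(E\ul V-V)\|\lesssim|\ul V|_{1,h}$, and an inverse inequality bounds $\|\nabla E\ul V\|$. The remaining bounds follow from $G\ul V=P_k\nabla E\ul V$, from $\|V\|\le\|E\ul V\|\lesssim\|\nabla E\ul V\|$, and from $\|\ul V\|_{0,h}\lesssim\|V\|+\|\hh^{1/2}(V-\wh V)\|_\partial$.
\end{proof}

The last lemma is a known approximation property, which we include for completeness.

\begin{lemma}\label{lem:grad}
For $K\in\mathcal T_h$ and $v\in H^1(K)$,
\[
\min_{w\in\mathcal P^{k+1}(K)}\|\nabla(v-w)\|_K\lesssim\|(I-P_k)\nabla v\|_K.
\]
\end{lemma}

\begin{proof}
On the reference simplex, $\nabla H^1$ is a closed subspace of $[L^2]^d$. The restriction of $I-P_k$ to this subspace is a finite rank perturbation of an isometry, so it has closed range. Its kernel is $\nabla\mathcal P^{k+1}$, and the open mapping theorem gives the inequality. The covariant affine transformation preserves both gradients and polynomial fields, so the result passes to $K$ by shape regularity.
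\end{proof}

\end{document}
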